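\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dn}{\partial_{n}}

\begin{document}

\title{A short proof of the shape gradient formula for the coupled complex boundary method in Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coupled complex boundary method locates an obstacle in a Stokes flow by minimizing the norm of the imaginary part of a complex velocity and pressure. Rabago, Afraites and Notsu computed the shape gradient of this cost for $C^{1,1}$ obstacles by the rearrangement method. A short proof of their theorem is given here. One application of the divergence theorem replaces the Jacobian of the deformation field by a rank-one matrix on the boundary. Along this matrix the transported Lagrangian density has the form $a\rho-b/\rho+c$, and the shape gradient is its derivative $a+b$ at $\rho=1$. The regularity needed for this step is obtained from the smooth dependence of the state on the deformation, so no regularity theorem for the Stokes system is quoted. The argument gives Fr\'echet differentiability for $C^1$ deformations, with a Lipschitz outer boundary and data in $H^{1/2}\times H^{-1/2}$.
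\end{abstract}

\tableofcontents

\section{Introduction}

This note concerns the shape gradient that Rabago, Afraites and Notsu \cite{RAN} use to recover an obstacle in a viscous fluid from boundary measurements. Our aim is to prove their main result, \cite[Thm.~3.1]{RAN}, with as little computation and outside theory as possible.

\subsection{Problem setting}

Fix a viscosity $\alpha>0$ and a bounded, connected Lipschitz domain $D\subset\R^d$, $d\in\{2,3\}$, with boundary $\Sigma$. An obstacle is a nonempty open set $\omega\Subset D$ whose boundary $\Gamma$ is of class $C^{1,1}$. The fluid region $\Omega=D\setminus\overline\omega$ is \emph{admissible} if it is connected, and $n$ is its outward unit normal. A real velocity $f\in H^{1/2}(\Sigma)^d$ and a real traction $g\in H^{-1/2}(\Sigma)^d$ are known on $\Sigma$.

\begin{problem}\label{prob:inverse}
Determine an admissible $\Omega$ on which the following system has a solution:
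\[
-\alpha\Delta u+\nabla p=0,\ \ \dive u=0\ \text{ in }\Omega,\qquad
u=f,\ \ \sigma(u,p)n=g\ \text{ on }\Sigma,\qquad
u=0\ \text{ on }\Gamma .
\]
\end{problem}

Here $\sigma(u,p)n=\alpha\dn u-pn$, as in the weak formulations of \cite{RAN}. The symmetric stress tensor, which also appears there, is treated in Remark~\ref{rem:symmetric}.

\subsection{Techniques for computing shape gradients}

Problems of this type are usually solved by minimizing a cost functional, and there are three common ways to differentiate the cost.

The \emph{chain rule approach} \cite{MS,HP} transports the state to a fixed domain and differentiates it. One then identifies the boundary value problem for the shape derivative of the state, and eliminates this derivative with an adjoint and Green's formula. It is applied to obstacle detection in Stokes flow in \cite{BCD}. For the present cost it is sketched in \cite[Sec.~3.2]{RAN}, assuming a $C^{2,1}$ domain.

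The \emph{rearrangement method} of Ito, Kunisch and Peichl \cite{IKP} expands the increment of the cost directly, using only a continuity estimate for the state. This is how the theorem is proved in \cite{RAN}. That proof uses four lemmas on the transported problem (Lemmas 3.3--3.6 there), four identities (Lemmas 3.8--3.11), Stokes regularity theory, and a splitting of the increment into eight terms.

\emph{Lagrangian methods} go back to C\'ea \cite{Cea}; see \cite{KO} for an inverse Stokes problem. The work closest to ours is that of Laurain and Sturm \cite{LS}. They obtain a volume expression for the derivative from an averaged adjoint, write it in terms of an explicit tensor, and pass to the boundary by using that interior deformations leave the cost unchanged \cite[Prop.~3.3]{LS}. The tensor is a version of Eshelby's energy-momentum tensor \cite{Esh}. Bouchitt\'e, Fragal\`a and Lucardesi use the same conservation law for minima of integral functionals \cite[Cor.~3.6, Thm.~3.7]{BFL}. To apply the scheme of \cite{LS} here, one would have to prove convergence of the averaged adjoint, compute the tensor, obtain its $W^{1,1}$ regularity from Stokes theory, and simplify its normal trace.

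\subsection{The CCBM and the contribution of this note}

The coupled complex boundary method (CCBM) of Cheng, Gong, Han and Zheng \cite{CGHZ} merges two boundary conditions into one complex Robin condition. It was applied to a Stokes free boundary problem in \cite{RN} and to Problem~\ref{prob:inverse} in \cite{RAN}. A recent application to Robin cavities \cite{ECAR} again derives the gradient by rearrangement.

The gradient formula proved below is due to \cite{RAN}. Three of our tools are also known: smooth dependence of the transported state \cite{MS,HP}, stationarity of the Lagrangian \cite{Cea}, and the conservation law \cite{Esh,BFL,LS}. What we add are two shortcuts that remove the remaining work.
\begin{itemize}
\item \emph{The tensor is never computed.} Its normal trace is a derivative of the Lagrangian density in a rank-one direction, the kind of direction familiar from the Legendre--Hadamard condition. On a no-slip boundary, this particular direction only rescales the velocity gradients. The formula can therefore be read off from the degrees of homogeneity of the terms in the density. We need no formula for the derivatives of the transported coefficients and no Green formula for the Stokes operator.
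\item \emph{No regularity theorem is needed.} We apply the smooth dependence of the state to deformations that slide $\Omega$ along its boundary. This gives at once the bound on tangential difference quotients in Nirenberg's method \cite{Nir}, for velocity and pressure together.
\end{itemize}
Apart from basic facts on Hilbert and Sobolev spaces, the only result we quote is the solvability of the divergence equation. It is already needed to define the state.

Section~\ref{sec:prelim} sets up the state and the cost. Section~\ref{sec:shape} states and proves the theorem, and Section~\ref{sec:conclusion} concludes. The three lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.} We write $(Du)_{jk}=\partial_ku_j$, $\dn u=(Du)n$, and $a\otimes b=ab^\top$. The identity matrix is $I$. The products $a\cdot b=\sum a_jb_j$ and $E:H=\sum E_{jk}H_{jk}$ involve no conjugation. A subscript $i$ denotes the imaginary part. Set
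\[
H_\Gamma=\{\varphi\in H^1(\Omega;\C^d):\varphi=0\text{ on }\Gamma\},\qquad
X=H_\Gamma\times L^2(\Omega;\C).
\]
Elements of $X$ are written $U=(u,p)$, $V=(v,q)$, $\Phi=(\varphi,\lambda)$, $\Psi=(\psi,\mu)$ and are regarded as functions with values in $\C^{d+1}$. Thus $\Phi\cdot U_i=\varphi\cdot u_i+\lambda p_i$.

\subsection{The complex state problem}

The state $U=(u,p)$ of \cite{RAN} solves
\begin{equation}\label{eq:state}
-\alpha\Delta u+\nabla p=0,\ \ \dive u=0\ \text{ in }\Omega,\qquad
\sigma(u,p)n+iu=g+if\ \text{ on }\Sigma,\qquad
u=0\ \text{ on }\Gamma .
\end{equation}
We keep velocity and pressure in a single sesquilinear form on $X$,
\[
B(\Phi,\Psi)=\int_\Omega\big(\alpha D\varphi:D\overline\psi-\lambda\dive\overline\psi-\overline\mu\dive\varphi\big)\,dx
+i\int_\Sigma\varphi\cdot\overline\psi\,ds ,
\]
and put $F(\Psi)=\langle g+if,\overline\psi\rangle_\Sigma$. A weak solution of \eqref{eq:state} is a pair $U\in X$ with
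\begin{equation}\label{eq:weakstate}
B(U,\Psi)=F(\Psi)\qquad\text{for all }\Psi\in X .
\end{equation}

\subsection{Well-posedness}

Define the bounded operator $A$ on $X$ by $(A\Phi,\Psi)_X=B(\Phi,\Psi)$.

\begin{lemma}\label{lem:wellposed}
The operator $A$, and hence also $A^*$, has a bounded inverse. This remains true if $\Gamma$ is only Lipschitz.
\end{lemma}

In particular, \eqref{eq:weakstate} has exactly one solution. The proof is the standard one and is included in Appendix~\ref{app}.

\subsection{The cost functional}

The state is real exactly when it solves the system in Problem~\ref{prob:inverse}. One therefore minimizes
\[
J(\Omega)=\frac12\int_\Omega|U_i|^2\,dx=\frac12\int_\Omega\big(|u_i|^2+|p_i|^2\big)\,dx .
\]

\section{First-order shape sensitivity analysis}\label{sec:shape}

\subsection{Deformations of the domain}

Let $\Theta=C^1_c(D;\R^d)$, with fields extended by zero. We use the norm $\|\theta\|=\sup|D\theta|$, where $|\cdot|$ is the operator norm. The deformation fields of \cite{RAN} are $C^{1,1}$ and vanish near $\Sigma$, so they belong to $\Theta$.

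If $\|\theta\|<1$, then $T_\theta=\mathrm{id}+\theta$ is a $C^1$ diffeomorphism of $\R^d$ with positive Jacobian determinant. Since it is a bijection that fixes every point outside $\supp\theta$,
\begin{equation}\label{eq:invariant}
T_\theta(O)=O\qquad\text{whenever }\supp\theta\subset O .
\end{equation}
Hence $\Omega_\theta:=T_\theta(\Omega)=D\setminus T_\theta(\overline\omega)$, and Lemma~\ref{lem:wellposed} applies on $\Omega_\theta$. The cost is \emph{shape differentiable} at $\Omega$ if
\[
dJ(\Omega)[\theta]=\lim_{t\searrow0}\frac{J(\Omega_{t\theta})-J(\Omega)}{t}
\]
exists for every $\theta\in\Theta$ and is linear and continuous in $\theta$.

\subsection{The shape gradient of $J$}

The adjoint system is
\begin{equation}\label{eq:adjoint}
-\alpha\Delta v+\nabla q=u_i,\ \ -\dive v=p_i\ \text{ in }\Omega,\qquad
\sigma(v,q)n-iv=0\ \text{ on }\Sigma,\qquad
v=0\ \text{ on }\Gamma .
\end{equation}
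After complex conjugation, its weak formulation for $V=(v,q)\in X$ reads
\begin{equation}\label{eq:weakadjoint}
B(\Phi,V)=\int_\Omega\Phi\cdot U_i\,dx\qquad\text{for all }\Phi\in X .
\end{equation}
It has a unique solution because $A^*$ is invertible. Integrating $-\dive v=p_i$ shows that the compatibility condition $\int_\Sigma v\cdot n\,ds=-\int_\Omega p_i\,dx$ holds automatically.

The following statement contains \cite[Thm.~3.1]{RAN}, where the data lie in $H^{3/2}(\Sigma)^d\times H^{1/2}(\Sigma)^d$ and the derivative is directional.

\begin{theorem}\label{thm:main}
Let $\Omega$ be admissible and $(f,g)\in H^{1/2}(\Sigma)^d\times H^{-1/2}(\Sigma)^d$. Let $(u,p)$ and $(v,q)$ be the weak solutions of \eqref{eq:state} and \eqref{eq:adjoint}. Then $\theta\mapsto J(\Omega_\theta)$ is Fr\'echet differentiable at $0\in\Theta$. In particular, $J$ is shape differentiable at $\Omega$. The functions $Du,p,Dv,q$ have traces in $L^2(\Gamma)$, and for all $\theta\in\Theta$,
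\begin{equation}\label{eq:gradient}
dJ(\Omega)[\theta]=\int_\Gamma\Big(\Im\big\{\overline{\sigma(v,q)n}\cdot\dn u\big\}+\frac12|p_i|^2\Big)\,\theta\cdot n\,ds .
\end{equation}
\end{theorem}

\subsection{Computation of the shape gradient: Proof of Theorem \ref{thm:main}}

For an invertible real matrix $P$, define the density
\begin{equation}\label{eq:beta}
\beta(P;\Phi,\Psi)=\det P\,\Big[\alpha\,(D\varphi\,P^{-1}):(D\overline\psi\,P^{-1})
-\lambda\tr(D\overline\psi\,P^{-1})-\overline\mu\tr(D\varphi\,P^{-1})\Big].
\end{equation}
Composition with $T_\theta$ identifies the space $X$ of $\Omega_\theta$ with that of $\Omega$, and changes nothing near $\Sigma$. By the chain rule and a change of variables, the form $B$ of $\Omega_\theta$ becomes
\[
B_\theta(\Phi,\Psi)=\int_\Omega\beta(I+D\theta;\Phi,\Psi)\,dx+i\int_\Sigma\varphi\cdot\overline\psi\,ds .
\]
Let $U^\theta,V^\theta\in X$ be the state and the adjoint of $\Omega_\theta$, composed with $T_\theta$. For all $\Phi,\Psi\in X$ they satisfy
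\begin{equation}\label{eq:transported}
B_\theta(U^\theta,\Psi)=F(\Psi),\qquad
B_\theta(\Phi,V^\theta)=\int_\Omega\Phi\cdot U^\theta_i\,\det(I+D\theta)\,dx .
\end{equation}

We need two lemmas, both proved in Appendix~\ref{app}. The first says that the inverse of an operator depends smoothly on the operator, and the second is deduced from the first. All derivatives are taken over $\R$.

\begin{lemma}\label{lem:smooth}
The maps $\theta\mapsto B_\theta$, with values in the bounded sesquilinear forms on $X$, and $\theta\mapsto U^\theta$, $\theta\mapsto V^\theta$, with values in $X$, are Fr\'echet differentiable at $0$.
\end{lemma}

\begin{lemma}\label{lem:regular}
For every $\zeta\in C_c^\infty(D)$, the components of $\zeta Du$, $\zeta p$, $\zeta Dv$ and $\zeta q$ belong to $H^1(\Omega)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\underline{Step 1: freezing the state.} Keep the adjoint $V$ fixed and put
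\[
L(\theta,\Phi)=\frac12\int_\Omega|\Phi_i|^2\det(I+D\theta)\,dx-\Im\big\{B_\theta(\Phi,V)-F(V)\big\}.
\]
By \eqref{eq:transported}, $J(\Omega_\theta)=L(\theta,U^\theta)$. By Lemma~\ref{lem:smooth}, $L$ is differentiable at $(0,U)$. Its partial derivative in $\Phi$ vanishes there, since by \eqref{eq:weakadjoint}
\[
\partial_\Phi L(0,U)[\Phi]=\int_\Omega\Phi_i\cdot U_i\,dx-\Im B(\Phi,V)=0 .
\]
By the chain rule, $\theta\mapsto J(\Omega_\theta)$ is Fr\'echet differentiable at $0$ and has the same derivative as $\theta\mapsto L(\theta,U)$. Up to a constant, the latter function is $\int_\Omega\ell(x,I+D\theta(x))\,dx$, where
\[
\ell(\cdot,P)=\tfrac12|U_i|^2\det P-\Im\,\beta(P;U,V).
\]
Therefore
\begin{equation}\label{eq:volume}
dJ(\Omega)[\theta]=\int_\Omega S:D\theta\,dx,\qquad S(x):=\partial_P\ell(x,I).
\end{equation}
Note that $\ell$ is a quadratic form in the real and imaginary parts of $u,Du,p,Dv,q$, with coefficients that are smooth functions of $P$ alone. So each entry of $S$ is such a form with constant coefficients. In particular $S$ is integrable on $\Omega$.

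\medskip
\underline{Step 2: passing to the boundary.} If $\theta$ has compact support in $\Omega$, then $\Omega_{t\theta}=\Omega$ for small $t$ by \eqref{eq:invariant}, so \eqref{eq:volume} vanishes. Thus each row of $S$ is divergence free in $\Omega$.

Now let $\theta\in\Theta$ be arbitrary. A product of two functions in $H^1(\Omega)$ lies in $W^{1,1}(\Omega)$, and its trace is the product of the traces. Lemma~\ref{lem:regular} thus provides the traces in the statement and shows that $S^\top\theta\in W^{1,1}(\Omega)^d$. This field vanishes near $\Sigma$, and its divergence is $S:D\theta$. The divergence theorem gives
\begin{equation}\label{eq:rankone}
dJ(\Omega)[\theta]=\int_\Gamma S:(\theta\otimes n)\,ds
=\int_\Gamma\frac{d}{dt}\Big|_{t=0}\ell(x,I+t\,\theta\otimes n)\,ds ,
\end{equation}
where $\ell$ is evaluated on $\Gamma$ using the traces.

\medskip
\underline{Step 3: scaling.} Since $u=v=0$ on $\Gamma$, their tangential derivatives vanish. That is, $Du=\dn u\otimes n$ and $Dv=\dn v\otimes n$ at almost every $x\in\Gamma$. Fix such a point, and for small $t$ put
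\[
P=I+t\,\theta\otimes n,\qquad \rho=1+t\,\theta\cdot n .
\]
Then $\det P=\rho$ and $n^\top P=\rho\,n^\top$, so $Du\,P^{-1}=Du/\rho$ and $Dv\,P^{-1}=Dv/\rho$. Inserting this in \eqref{eq:beta} and using $u_i(x)=0$, we get
\[
\ell(x,P)=\frac{\rho}{2}\,|p_i|^2-\frac{1}{\rho}\,\Im\{\alpha\,\dn\overline v\cdot\dn u\}
+\Im\{p\dive\overline v+\overline q\dive u\}.
\]
The last term does not depend on $t$. Hence the integrand in \eqref{eq:rankone} equals
\[
\Big(\frac12|p_i|^2+\Im\{\alpha\,\dn\overline v\cdot\dn u\}\Big)\,\theta\cdot n .
\]
Finally, $n\cdot\dn u=\tr Du=0$, so $\alpha\,\dn\overline v\cdot\dn u=\overline{(\alpha\dn v-qn)}\cdot\dn u$. This proves \eqref{eq:gradient}.
\end{proof}

\begin{remark}[The symmetric stress]\label{rem:symmetric}
The tensor $\sigma(u,p)=\alpha(Du+Du^\top)-pI$ gives in general a different traction on $\Sigma$. The theorem holds for this choice as well, with the momentum equations written as $-\dive\sigma(u,p)=0$ and $-\dive\sigma(v,q)=u_i$. Replace the product $E:H$ by $(E+E^\top):H$ in $B$ and $\beta$. The proof changes in three places.
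\begin{itemize}
\item In Lemma~\ref{lem:wellposed}, coercivity comes from Korn's inequality $\|\varphi\|_{H^1}\le C\|D\varphi+D\varphi^\top\|_{L^2}$ on $H_\Gamma$.
\item In Lemma~\ref{lem:regular}, the equation for $v$ gains the term $-\alpha\nabla\dive v=\alpha\nabla p_i$. It is already known to be locally in $L^2$ when the adjoint is treated.
\item In Step 3, the new terms $Du^\top:D\overline v$ and $(D\overline v^{\top}n)\cdot\dn u$ both equal $(n\cdot\dn\overline v)(n\cdot\dn u)=0$.
\end{itemize}
\end{remark}

We also recover the optimality condition of \cite{RAN}.

\begin{corollary}[Necessary optimality condition]
If $\Omega$ solves Problem~\ref{prob:inverse}, then $dJ(\Omega)[\theta]=0$ for all $\theta\in\Theta$.
\end{corollary}

\begin{proof}
Here $U_i=0$, so $V=0$ by \eqref{eq:weakadjoint}, and the integrand in \eqref{eq:gradient} vanishes.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

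The shape gradient formula of \cite{RAN} rests on one analytic fact: the transported Stokes operator is invertible and depends smoothly on the deformation. Deformations along the boundary turn this fact into regularity, and interior deformations turn it into a conservation law. The boundary density is then found by differentiating $\rho$ and $1/\rho$.

\appendix
\numberwithin{equation}{section}

\section{Proofs of the lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:wellposed}}

We use the following theorem \cite[Thm.~III.3.1]{Galdi}: \emph{on a bounded, connected Lipschitz domain, every $L^2$ function with mean zero is the divergence of a vector field in $H^1_0$.} A smooth field that equals $x$ near $\Sigma$ and $0$ near $\Gamma$ lies in $H_\Gamma$, and its divergence has integral $d\,|D|\ne0$ over $\Omega$. Hence $\dive:H_\Gamma\to L^2(\Omega;\C)$ is onto. Let $K$ be its kernel.

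Put $a(\varphi,\psi)=B((\varphi,0),(\psi,0))$. Since $\Re\,a(\varphi,\varphi)=\alpha\|D\varphi\|_{L^2}^2$, Poincar\'e's inequality makes $a$ coercive on $H_\Gamma$. Given $r\in L^2(\Omega;\C)$ and a bounded antilinear functional $m$ on $H_\Gamma$, we must find a unique $(\varphi,\lambda)\in X$ with
\[
-\dive\varphi=r,\qquad a(\varphi,\psi)-m(\psi)=\int_\Omega\lambda\dive\overline\psi\,dx\quad\text{for all }\psi\in H_\Gamma .
\]
The solutions of the first equation form a translate of $K$. By the Lax--Milgram lemma, exactly one of them makes $a(\varphi,\cdot)-m$ vanish on $K$. This functional then descends to $H_\Gamma/K$, which $\dive$ identifies with $L^2(\Omega;\C)$, so it is represented by a unique $\lambda$. Thus $A$ is bijective, and its inverse is bounded by the open mapping theorem. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}

The density \eqref{eq:beta} is a sesquilinear form in $(D\varphi,\lambda)$ and $(D\psi,\mu)$ whose coefficients are smooth functions of $P$ near $I$. For any such function $c$, and also for $c=\det$, Taylor's formula gives
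\[
c(I+D\theta)=c(I)+\partial_Pc(I):D\theta+O(\|\theta\|^2)\qquad\text{in }L^\infty(\Omega).
\]
By the Cauchy--Schwarz inequality, $B_\theta$ is differentiable at $0$ in norm, and so is the operator $A_\theta$ that represents it. Now $A_0=A$ is invertible, and inversion is smooth near an invertible operator by the Neumann series. Hence $A_\theta^{-1}$ and $(A_\theta^*)^{-1}$ are differentiable at $0$. The first equation in \eqref{eq:transported} gives the claim for $U^\theta$. The right side of the second equation is then differentiable at $0$, which gives the claim for $V^\theta$. \qed

\subsection{Proof of Lemma \ref{lem:regular}}

By compactness, it suffices to find around each $x_0\in\Omega\cup\Gamma$ a ball $O$ such that $Du,p,Dv,q$ are in $H^1(O\cap\Omega)$. If $x_0\in\Gamma$, choose Cartesian coordinates $x=(x',x_d)$ and a ball $O'\Subset D$ centered at $x_0$ in which $\Omega$ is given by $x_d>h(x')$, with $h\in C^{1,1}(\R^{d-1})$. If $x_0\in\Omega$, take $O'\Subset\Omega$ and $h=0$. Let $\chi\in C_c^\infty(O')$ equal $1$ on a smaller concentric ball $O$.

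\medskip
\underline{Step 1: tangential derivatives.} Fix $k<d$ and consider the fields
\[
\theta_t(x)=t\chi(x)e_k+\big[h(x'+t\chi(x)e_k)-h(x')\big]e_d .
\]
They belong to $\Theta$, and $\|\theta_t\|=O(t)$ because $\nabla h$ is Lipschitz. For small $t$, the map $R_t=\mathrm{id}+\theta_t$ preserves $O'$ by \eqref{eq:invariant}, is the identity outside $O'$, and leaves $x_d-h(x')$ unchanged. So $\Omega_{\theta_t}=\Omega$, which means that $U^{\theta_t}=U\circ R_t$ and $V^{\theta_t}=V\circ R_t$. Lemma~\ref{lem:smooth} now gives
\[
\|U\circ R_t-U\|_X+\|V\circ R_t-V\|_X=O(t).
\]
Since $DR_t=I+O(t)$ uniformly, every component $w$ of $Du,p,Dv,q$ satisfies $\|w\circ R_t-w\|_{L^2(\Omega)}=O(t)$.

On $O$, the map $R_t$ agrees with the volume-preserving flow of $e_k+(\partial_kh)e_d$. For $\phi\in C_c^\infty(O\cap\Omega)$, a change of variables therefore yields
\[
\Big|\int_\Omega w\,(\partial_k\phi+\partial_kh\,\partial_d\phi)\,dx\Big|
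=\lim_{t\to0}\Big|\int_\Omega\frac{w\circ R_t-w}{t}\,\phi\,dx\Big|\le C\|\phi\|_{L^2}.
\]
As $h$ does not depend on $x_d$, this says that $\partial_kw+\partial_kh\,\partial_dw\in L^2(O\cap\Omega)$.

\medskip
\underline{Step 2: the remaining derivative.} Write $\equiv$ for equality in $H^{-1}(O\cap\Omega)$ modulo $L^2(O\cap\Omega)$. Multiplication by Lipschitz functions preserves this relation. With the Lipschitz field $N=(-\nabla h,1)$, Step 1 states that
\begin{equation}\label{eq:tangential}
\nabla w\equiv N\,\partial_dw .
\end{equation}
Applying this twice gives $\partial_j\partial_ku\equiv N_j\,\partial_k\partial_du\equiv N_jN_k\,\partial_d^2u$ for all $j,k\le d$. The state equations imply $-\alpha\Delta u+\nabla p\equiv0$ and $\partial_d\dive u\equiv0$, that is,
\[
\alpha|N|^2\,\partial_d^2u\equiv N\,\partial_dp,\qquad N\cdot\partial_d^2u\equiv0 .
\]
Take the scalar product of the first relation with $N$ and use the second. Since $|N|\ge1$, we obtain $\partial_dp\equiv0$, and then $\partial_d^2u\equiv0$. Hence $\nabla p$ and all second derivatives of $u$ lie in $L^2(O\cap\Omega)$.

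For the adjoint, we now know that $-\alpha\Delta v+\nabla q=u_i\equiv0$ and $\partial_d\dive v=-\partial_dp_i\equiv0$. Since \eqref{eq:tangential} also holds for the components of $Dv$ and $q$, the same argument applies to $(v,q)$. \qed

\end{document}
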